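# Learning Robust Options for the Worst-Case Task at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subtask learning asks for one policy per subtask such that the policies perform well on every sequence of subtasks. Jothimurugan, Hsu, Bastani and Alur (2023) relax this problem to a Markov game and prove that a variant of Q-learning solves the game in the limit. We show that this limit can miss the optimum of the original problem by almost the entire range of returns. We then prove that, under the same exploration condition, a model-based learner converges almost surely to the true optimum, even when the transitions between subtasks are unknown. We determine the sample complexity up to a universal constant. For known subtask transitions and horizons at least logarithmic in the number of states, it is

$$\Theta\!\left(\frac{|S||A|\,(|S|+\ln(1/\delta))}{(1-\gamma)^3\varepsilon^2}\right)$$

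under mild conditions on the remaining parameters. The lower bound needs only two subtasks. It exceeds the cost of solving the game by a factor of $|S|$, up to logarithms.

## 1. Introduction

Compositional reinforcement learning (RL) solves long tasks by chaining *options* (Sutton et al., 1999), each trained for one subtask. The options are reusable only if they work in orders not seen during training. Jothimurugan et al. (2023) therefore score a set of options by its return $J$ on the worst sequence of subtasks.

Their guarantee passes through a game in which an adversary picks each subtask after seeing the current state. The game objective $J_{\mathcal G}$ is a lower bound on $J$ (their Theorem 3.1), and greedy options for the optimal Q-function $Q^*$ maximize $J_{\mathcal G}$ (their Theorem 3.2). Their main result is that Robust Option Q-learning converges to $Q^*$ almost surely when the transitions between subtasks are known (their Theorem 4.1). Near-optimal rates for such games are available (Sidford et al., 2020; Cui and Yang, 2021), but they also concern only $J_{\mathcal G}$.

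We strengthen the guarantee from $J_{\mathcal G}$ to $J$ and find the best possible rate. The learner is simple, and its analysis uses standard tools. Most of the work lies in showing that no learner does better.

Our contributions are: (i) an example in which solving the game loses almost all of the achievable return, (ii) almost sure convergence to the optimum of $J$, with a bound valid at all times and with unknown subtask transitions, (iii) a lower bound that matches the rate up to a constant, and (iv) a proof that approximating this optimum is NP-hard for deterministic options. Our learner stores a model and plans in exponential time, so unlike Q-learning it is not computationally efficient.

**Motivating example.** A racing car leaves each track segment slightly left or slightly right of center, at random. Each of the two outcomes makes a different next segment difficult. The game's adversary sees the outcome and lays the difficult segment every time. A real track is laid before the race, so it is difficult only half of the time. Options that solve the game may thus give up a maneuver that works well on every actual track.

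## 2. Problem Formulation

We use the multi-task MDP $\mathcal M=(S,A,P,\Sigma,R,F,T,\gamma,\eta,\sigma_0)$ of Jothimurugan et al. (2023), with finite $S$, $A$ and $\Sigma$. Each subtask $\sigma\in\Sigma$ has a reward $R_\sigma:S\times A\to[0,1]$, final states $F_\sigma$, and jump distributions $T_\sigma(\cdot\mid s)$ for $s\in F_\sigma$. Jumps never land in a final state. We write $H=1/(1-\gamma)$, so returns lie in $[0,H]$.

A *task* is an infinite sequence $\tau$ of subtasks with $\tau[0]=\sigma_0$. A *library* $\Pi=\{\pi_\sigma\}$ contains one stationary policy per subtask. A run starts at $s_0\sim\eta$, outside $F_{\sigma_0}$, with index $i_0=0$. At time $t$, with current subtask $\sigma=\tau[i_t]$, it draws $a_t\sim\pi_\sigma(\cdot\mid s_t)$ and $s'\sim P(\cdot\mid s_t,a_t)$.

- If $s'\notin F_\sigma$, then $s_{t+1}=s'$ and $i_{t+1}=i_t$.
- If $s'\in F_\sigma$, then $s_{t+1}\sim T_\sigma(\cdot\mid s')$ and $i_{t+1}=i_t+1$.

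The objective is

$$V(\Pi,\tau)=\mathbb E\sum_{t\ge0}\gamma^tR_{\tau[i_t]}(s_t,a_t),\qquad J(\Pi)=\inf_\tau V(\Pi,\tau),\qquad J^*=\sup_\Pi J(\Pi).$$

The supremum is over either all deterministic or all stochastic libraries. Unless stated otherwise, our results hold for both choices. A library is *$\varepsilon$-optimal* if $J(\Pi)\ge J^*-\varepsilon$.

A *row* is a distribution $P(\cdot\mid s,a)$, where $s$ is non-final for some subtask, or a distribution $T_\sigma(\cdot\mid s)$. Let $b\le|S|$ bound the support size of every row. The learner knows everything except $Z$ of the rows. If $T$ is known then $Z\le|S||A|$, and in general $Z\le|S|(|A|+|\Sigma|)$.

The learner repeatedly picks a row, possibly depending on the past, and receives an independent sample from it. This covers both simulators and data gathered along a trajectory. A learner is *$(\varepsilon,\delta)$-correct* if, on every MDP with the given parameters, it halts almost surely and returns an $\varepsilon$-optimal library with probability at least $1-\delta$. Its *cost* is its worst-case expected number of samples.

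## 3. Limits of the Reduction to Stagewise Markov Games

In the game $\mathcal G$, the adversary selects the next subtask upon seeing which final state was reached. We write $J_{\mathcal G}(\Pi)$ for the return of $\Pi$ against the best such adversary. The inequality $J_{\mathcal G}\le J$ can be very loose. Proofs of all theorems appear in Appendix A.

**Theorem 3.1.** *For every $\xi\in(0,1/2)$ there is a multi-task MDP with two subtasks and two actions in which $J^*\ge(1-\xi)H$, while every maximizer $\Pi$ of $J_{\mathcal G}$ has $J(\Pi)\le\xi H$.*

Hence no algorithm that solves $\mathcal G$, however quickly, is guaranteed to approach $J^*$.

## 4. Learning Algorithm

We plan against fixed tasks in the empirical model. The procedure runs alongside any exploration rule, once each unknown row has been sampled.

> **Algorithm 1: Robust Option Planning.** *Input: tolerances $\xi_t>0$.* After $t$ samples:
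> 1. Form $\widehat{\mathcal M}_t$ by replacing each unknown row with its empirical distribution. Let $\widehat J_t$ be its worst-case-task objective.
> 2. Output a library $\Pi_t$ with $\widehat J_t(\Pi_t)\ge\sup_\Pi\widehat J_t(\Pi)-\xi_t$.

Step 2 is a finite search. The first $L$ rewards depend only on the first $L$ subtasks, and dropping the later rewards loses at most $\gamma^LH$. There are finitely many deterministic libraries. For stochastic libraries, rounding action probabilities to multiples of $1/g$ changes every return by at most $H^2|A|/g$, by coupling the two runs.

Let $N_t(r)$ be the number of samples taken from row $r$. Let $\widehat Q_t$ be the optimal Q-function of the game built from $\widehat{\mathcal M}_t$.

**Theorem 4.1.** *For any exploration rule and any $\delta\in(0,1)$, with probability at least $1-\delta$, at every time $t$ at which the algorithm runs,*

$$J^*-J(\Pi_t)\le2\sqrt{H^3\kappa_t}+\xi_t,\qquad\|\widehat Q_t-Q^*\|_\infty\le\sqrt{H^3\kappa_t},$$

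*where*

$$\kappa_t=\max_{r\text{ unknown}}\frac{2\big(b+\ln(2ZN_t(r)^2/\delta)\big)}{N_t(r)}.$$

*If every unknown row is sampled infinitely often and $\xi_t\to0$, then almost surely $J(\Pi_t)\to J^*$ and $\widehat Q_t\to Q^*$. For deterministic libraries, all but finitely many $\Pi_t$ are then exactly optimal.*

The step-size condition for Robust Option Q-learning forces every row of $P$ to be sampled infinitely often. So under the hypotheses of the earlier theorem, we still obtain $Q^*$ in the limit, and we also reach $J^*$. With a fixed budget, the logarithm of the sample count disappears.

**Theorem 4.2.** *Sample each unknown row $\lceil32H^3(b+\ln(Z/\delta))/\varepsilon^2\rceil$ times and run Algorithm 1 with tolerance $\varepsilon/2$. This learner is $(\varepsilon,\delta)$-correct.*

## 5. Lower Bounds

### 5.1 Samples

The factor $b$ in Theorem 4.2 does not appear in the optimal rates for MDPs or turn-based games. For $J$ it is necessary.

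**Theorem 5.1.** *There is a universal constant $c>0$ with the following property. Suppose that*

$$|A|,|\Sigma|\ge2,\quad16000\le b\le|S|,\quad H\ge60\ln|S|,\quad\varepsilon\le H/10^4,\quad\delta\le1/10.$$

*Then every $(\varepsilon,\delta)$-correct learner has cost at least*

$$c\,|S||A|\,\big(b+\ln(1/\delta)\big)\,H^3/\varepsilon^2,$$

*even if $T$ is known and deterministic.*

Together, Theorems 4.2 and 5.1 give the following.

**Corollary 5.2.** *Assume the conditions of Theorem 5.1 and $\ln(|S||A|)\le b+\ln(1/\delta)$. Suppose $T$ is known, or $|\Sigma|\le|A|$. Then the least cost of an $(\varepsilon,\delta)$-correct learner is*

$$\Theta\big(|S||A|(b+\ln(1/\delta))H^3/\varepsilon^2\big),$$

*with universal constants. Taking $b=|S|$ covers unrestricted dynamics.*

For comparison, take two subtasks and known $T$. Split each step of $\mathcal G$ into a move by the agent and a possibly trivial move by the adversary. This gives a turn-based game with $O(|S|)$ states and discount $\sqrt\gamma$, which can be solved with $\widetilde O(|S||A|H^3/\varepsilon^2)$ samples (Cui and Yang, 2021). The weaker adversary is therefore the more expensive one to learn against.

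**Idea of the proof.** The agent chooses one of about $|S||A|$ rows and bets on the signs that the row emits. Each row is biased toward a hidden word of length about $b$. The adversary may audit the agent's vector of bets, which keeps that vector away from a coset of an error-correcting code. One row hides codewords and the others hide words from the coset, so the agent must find the special row. The code and the coset have the same low-order moments, so each row takes order $bH^3/\varepsilon^2$ samples to examine.

### 5.2 Computation

**Theorem 5.3.** *For deterministic libraries and a fully known MDP with $|\Sigma|=|A|=2$ and $H=O(\ln|S|)$, it is NP-hard to distinguish $J^*=0$ from $J^*\ge H/10$.*

## 6. Related Work

**MDPs and games.** The sample complexity of discounted MDPs is $\widetilde\Theta(|S||A|H^3/\varepsilon^2)$ (Azar et al., 2013; Li et al., 2020). Zurek and Chen (2026) settle it up to constants for non-adaptive sampling. Sidford et al. (2020) and Cui and Yang (2021) obtain the same order for turn-based games, and their rates for $Q^*$ are sharper in $b$ than the one in Theorem 4.1. None of these results addresses $J$. Our upper bound combines a relative-entropy form of the simulation lemma (Kearns and Singh, 2002; see also Foster et al., 2021) with an inequality of Agrawal (2020).

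**Learning for many objectives.** The closest lower bounds come from learning for many reward functions. Reward-free exploration costs order $|S|^2|A|$ (Jin et al., 2020). Wang (2026) shows that $m$ objectives cost $\widetilde\Theta(|S||A|H^3\varepsilon^{-2}\min\{|S|,\log m\})$, so the full extra factor of $|S|$ needs exponentially many objectives there. Our instances have one known reward function, and at most $b^2$ task prefixes matter. Their difficulty comes from using one option in situations that it cannot tell apart.

**Lower-bound techniques.** We borrow the slow self-loop from Azar et al. (2013), the selection tree from Domingues et al. (2021), and paired perturbations from Paninski (2008). Moment matching gives bounds of order $n/\log n$ for estimating distances between distributions (Valiant and Valiant, 2011; Canonne et al., 2022). To avoid that logarithmic loss we use codes of large dual distance, a familiar tool in property testing (Ben-Sasson et al., 2005). What is new here is making the worst-case task enforce the code on the agent.

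**Partial observation.** Checking a blind player's moves on a randomly chosen branch is a classical device (Papadimitriou and Tsitsiklis, 1987; Condon and Lipton, 1989). Theorem 5.3 is in the spirit of the hardness result of Littman (1994) for memoryless policies.

## 7. Conclusions

The worst-case-task objective can be learned under the same exploration condition as its game relaxation, and we have determined the cost up to a constant. Our results are for finite MDPs, and we have not optimized the constants. We leave open the exact rate for horizons below $\ln|S|$, and how much can be saved by controllers that remember earlier subtasks.

## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
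- E. Ben-Sasson, P. Harsha, S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.*, 2005.
- C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
- Q. Cui, L. F. Yang. Minimax sample complexity for turn-based stochastic game. *UAI*, 2021.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv, 2021.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- K. Jothimurugan, S. Hsu, O. Bastani, R. Alur. Robust subtask learning for compositional generalization. *ICML*, 2023.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
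- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
- M. Littman. Memoryless policies: theoretical limitations and practical results. *SAB*, 1994.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.
- A. Sidford, M. Wang, L. F. Yang, Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. *AISTATS*, 2020.
- R. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.
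- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A. Proofs

### A.1 Definitions

We write KL for relative entropy and TV for total variation distance. To handle adaptive sampling, we draw an infinite i.i.d. sequence for each row in advance. The $N$th query to a row returns the $N$th term of its sequence.

Our examples use the following conventions. All subtasks share the same rewards and final states. The initial subtask is called $0$ and has *bit* $0$; every other subtask has bit $1$. Bits $0,1$ are identified with signs $+1,-1$. Actions have no effect unless we say so.

There are absorbing states **win** and **lose**. The reward is $1$ at win and, unless stated otherwise, $0$ elsewhere. Reaching win at time $t$ thus yields return $\gamma^tH$.

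**Reads and skips.** A *read* with successors $v_0,v_1$ consists of a non-final state $v$ and a final state $\bar v$. Every action takes $v$ to $\bar v$, and $T_\sigma$ takes $\bar v$ to $v_j$, where $j$ is the bit of $\sigma$. A read takes one time step, branches on the current subtask, and advances the task by one position. A *skip* is a read with $v_0=v_1$. A *reading tree* of depth $k$ is a complete binary tree of reads. It consumes $k$ subtasks and ends at the leaf named by their bits.

**The guessing gadget.** For each index $i$ there are two *ports* $(i,+)$ and $(i,-)$, and a state $g_i$.

- The port $(i,+)$ is a non-final state leading to $g_i$. The port $(i,-)$ is a skip leading to $g_i$.
- At $g_i$, the first action $a_1$ is the guess $+1$, and every other action is the guess $-1$.
- Each of the two guesses leads to a skip followed by a read. The read goes to win if the sign it reads equals the guess, and to lose otherwise.

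For a library $\Pi$, put $x_i=2\pi_0(a_1\mid g_i)-1\in[-1,1]$.

### A.2 Necessary Lemmas

**Lemma A.1.** *Let $\hat p$ be the empirical distribution of $N$ samples from a distribution $p$ supported on at most $b$ points. With probability at least $1-\delta$, $\mathrm{KL}(\hat p\|p)\le2(b+\ln(1/\delta))/N$.*

*Proof.* Theorem I.3 of Agrawal (2020) states that $\mathbb E\,e^{\lambda\mathrm{KL}(\hat p\|p)}\le(1-\lambda/N)^{-(b-1)}$ for $0\le\lambda<N$. Take $\lambda=N/2$ and apply Markov's inequality. ∎

**Lemma A.2.** *Suppose $\widehat{\mathcal M}$ differs from $\mathcal M$ only in its rows, and $\mathrm{KL}(\hat r\|r)\le\kappa$ for each row. Fix a starting distribution and any history-dependent rules for choosing actions and subtasks. Then the expected returns in the two models differ by at most $\sqrt{H^3\kappa}$.*

*Proof.* Consider the history through action $a_t$, including the states visited before jumps. It involves at most $2t$ draws from rows, and all other choices follow the same rules in both models. By the chain rule, its two laws have relative entropy at most $2t\kappa$. By Pinsker's inequality, the expected rewards at time $t$ differ by at most $\sqrt{t\kappa}$. By Cauchy–Schwarz,

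$$\sum_t\gamma^t\sqrt{t\kappa}\le\Big(\sum_t\gamma^t\Big)^{1/2}\Big(\kappa\sum_tt\gamma^t\Big)^{1/2}\le\sqrt{H^3\kappa}.\qquad∎$$

**Lemma A.3.** *Suppose a run enters port $(i,e)$ when the remaining task, starting with the current subtask, begins with the bits $001$. Then it reaches win or lose after exactly four steps, and it wins with probability $(1+ex_i)/2$.*

*Proof.* The port consumes no bit if $e=+1$ and one bit if $e=-1$. In both cases the current subtask at $g_i$ is $0$, so the guess has mean $x_i$. After one more skip, the bit read is $0$ if $e=+1$ and $1$ if $e=-1$. The run therefore wins exactly when the guess is $e$. ∎

The next lemma is the usual Gilbert–Varshamov argument.

**Lemma A.4.** *For every $k\ge1$ there are nonempty sets $\mathcal C,\mathcal C'\subseteq\{\pm1\}^k$, with $\mathbf 1\in\mathcal C$, such that:*

1. *$\langle z,y\rangle\le0.8k$ for all $z\in\mathcal C$ and $y\in\mathcal C'$;*
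2. *if $1\le|W|\le k/10$, then $\prod_{j\in W}z_j$ averages to zero over each of $\mathcal C$ and $\mathcal C'$.*

*Proof.* Work in $\mathbb F_2^k$. A Hamming ball of radius $k/10$ has size $v\le2^{0.47k}$. Let $D$ be a maximal subspace whose nonzero vectors all have weight above $k/10$. By maximality, the balls around the points of $D$ cover the space, so $|D|v\ge2^k$.

Put $\mathcal C=D^\perp$. Then $|\mathcal C|=2^k/|D|\le v$, and so $|\mathcal C|v<2^k$. Hence some $y_0$ is at distance above $k/10$ from $\mathcal C$. Put $\mathcal C'=y_0+\mathcal C$. Passing to signs gives (1).

For $W$ as in (2), its indicator vector is not in $D=\mathcal C^\perp$. The corresponding character therefore averages to zero on every coset of $\mathcal C$. ∎

From now on let $n=k2^k$. We index the $n$ coordinates by pairs $i=(\beta,j)\in\{0,1\}^k\times[k]$, and write $x_\beta$ for block $\beta$ of a vector $x$. Let $\mathcal K$ be the set of words in $\{\pm1\}^n$ with every block in $\mathcal C$. Define $\mathcal K'$ in the same way from $\mathcal C'$.

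For $q\in(0,1)$ and $\theta\in[-1,1]^n$, let $p_\theta$ be the distribution

$$p_\theta(\text{stay})=1-q,\qquad p_\theta(i,e)=\frac{q(1+e\theta_i)}{2n}\quad(e=\pm1).$$

**Lemma A.5.** *Let $\alpha\in(0,1)$ and $Nq\alpha^2/n\le2^{-40}$. Draw $z$ uniformly from $\mathcal K$ or from $\mathcal K'$, and then draw $N$ samples from $p_{\alpha z}$. The two resulting laws of the samples are within $2^{-k/2}$ in total variation.*

*Proof.* Call the samples with their signs erased the *pattern*. Its law does not depend on $z$. Condition on it, and let $\ell_i$ be the number of samples with index $i$.

The signs at index $i$ have law $\nu_i^{z_i}$, where $\nu_i^\pm$ is the law of $\ell_i$ independent signs of mean $\pm\alpha$. Put

$$\nu_i=\frac{\nu_i^++\nu_i^-}2,\qquad\phi_i=\frac{\nu_i^+-\nu_i^-}{\nu_i^++\nu_i^-}.$$

Then $\nu_i^{z_i}=\nu_i(1+z_i\phi_i)$ and $\mathbb E_{\nu_i}\phi_i=0$. By Jensen's inequality,

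$$(1-\alpha^2)^{\ell_i/2}=\sum\sqrt{\nu_i^+\nu_i^-}=\mathbb E_{\nu_i}\sqrt{1-\phi_i^2}\le\sqrt{1-\mathbb E_{\nu_i}\phi_i^2}.$$

Hence $\mathbb E_{\nu_i}\phi_i^2\le1-(1-\alpha^2)^{\ell_i}\le\ell_i\alpha^2$.

Fix a block. Relative to the product of its $\nu_i$, the signs in this block have density

$$\mathbb E_z\prod_i(1+z_i\phi_i)=\sum_W\Big(\mathbb E_z\prod_{i\in W}z_i\Big)\prod_{i\in W}\phi_i,$$

where $W$ ranges over subsets of the block. By Lemma A.4(2), the densities for $\mathcal K$ and $\mathcal K'$ differ only in terms with $|W|>k/10$. Each such coefficient differs by at most $2$. The products $\prod_{i\in W}\phi_i$ are orthogonal, so Cauchy–Schwarz bounds the conditional TV distance for this block by

$$\Big(\sum_{|W|>k/10}\ \prod_{i\in W}\ell_i\alpha^2\Big)^{1/2}.$$

Given the pattern, the $2^k$ blocks are independent under both laws. The overall conditional distance is thus at most the sum of these bounds.

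The counts are multinomial, so $\mathbb E\prod_{i\in W}\ell_i\le(Nq/n)^{|W|}$. Averaging over the pattern and using Jensen's inequality gives

$$\mathrm{TV}\le2^k\big(2^k\cdot2^{-40k/10}\big)^{1/2}=2^{-k/2}.\qquad∎$$

### A.3 Proof of Theorem 3.1

Choose $k$ with $2^{-k}\le\xi/2$, and $\gamma$ with $\gamma^{3k+1}\ge1-\xi/2$. At the initial state, action $a_1$ leads to an absorbing state with reward $\xi$. Action $a_2$ leads to the first of $k$ rounds.

Round $l$ draws a fair bit $u$ and passes through a skip and then a read, both labelled $(l,u)$. If the bit read differs from $u$, the run wins. Otherwise it starts the next round, or loses if $l=k$.

For a fixed task, round $l$ reads $\tau[2l-1]$, which does not depend on $u$. So $a_2$ wins within $3k+1$ steps with probability $1-2^{-k}$. This gives $J^*\ge(1-\xi/2)^2H\ge(1-\xi)H$.

In $\mathcal G$, the adversary sees the final state of the skip $(l,u)$ and selects subtask $u$. Action $a_2$ then earns $0$, whereas $a_1$ earns $\gamma\xi H>0$. Every maximizer of $J_{\mathcal G}$ therefore plays $a_1$ with probability one, and has $J=\gamma\xi H$. ∎

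### A.4 Proof of Theorems 4.1 and 4.2

Apply Lemma A.1 to the first $N$ samples of each unknown row, for every $N\ge1$, with failure probability $\delta/(2ZN^2)$. These probabilities sum to less than $\delta$. Outside the failure events, every row of every $\widehat{\mathcal M}_t$ satisfies $\mathrm{KL}(\hat r\|r)\le\kappa_t$.

Lemma A.2 then applies to all libraries and tasks at once. Thus $|\widehat J_t(\Pi)-J(\Pi)|\le\sqrt{H^3\kappa_t}$ for all $\Pi$, and

$$J(\Pi_t)\ge\sup_\Pi\widehat J_t(\Pi)-\xi_t-\sqrt{H^3\kappa_t}\ge J^*-\xi_t-2\sqrt{H^3\kappa_t}.$$

The game has a pair of stationary strategies that is a saddle point from every state (Jothimurugan et al., 2023, Lemmas A.4–A.6). So $Q^*(s,\sigma,a)$ is the max-min return of a run that starts at $(s,\sigma)$ with action $a$, and likewise for $\widehat Q_t$. Lemma A.2 applies to each pair of strategies, which gives the bound on $\widehat Q_t$.

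If all counts tend to infinity, then $\kappa_t\to0$. Both limits then hold with probability at least $1-\delta$ for every $\delta$, hence almost surely. On deterministic libraries $J$ takes finitely many values, so eventually $J(\Pi_t)=J^*$. This proves Theorem 4.1.

For Theorem 4.2, apply Lemma A.1 once per row with failure probability $\delta/Z$. This gives $\kappa\le\varepsilon^2/(16H^3)$, so the loss is at most $2\sqrt{H^3\kappa}+\varepsilon/2\le\varepsilon$. ∎

### A.5 Proof of Theorem 5.1

**Parameters.** Let $k$ be the largest integer with $n=k2^k\le b/100$. Let $m=2^d$ be the largest power of two not exceeding $|S|/100$. Then $k\ge5$, $n\ge b/400$ and $m\ge|S|/200$. Set

$$\alpha=\frac{1000\varepsilon}H\le0.1,\qquad q=\frac{1-\gamma}{6\gamma}\le\frac1H,\qquad L=d+2k+8.$$

Since $L\le4\log_2|S|\le H/10$, we have $\gamma^L\ge0.9$.

**The MDPs.** Call a task *well formed* if the bits of $\tau[1]\tau[2]\cdots$ begin with one of the following:

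- $0\,001$, a *play task*;
- $1\,y\,\beta\,001$ with $y\in\mathcal C'$ and $\beta\in\{0,1\}^k$, an *audit task*.

The run starts with a skip, which consumes $\tau[0]$. In the next step it enters the *verifier* with probability $2/3$ and the *main branch* with probability $1/3$.

The verifier goes to lose on well-formed tasks and to win on all others. It consists of a read for the first bit, a reading tree for $y$, $k$ skips for $\beta$, and three reads for $001$. A play task goes directly from the first read to the last three.

The main branch reads one bit and continues as follows.

- *Bit 0.* The agent descends a binary tree of depth $d$, going left on $a_1$ and right on any other action. No subtask is consumed. The $m$ leaves are called *sources*. Each of the $M=m|A|$ source–action pairs $r$ has row $p_{\theta^r}$, for some $\theta^r\in[-\alpha,\alpha]^n$. The outcome "stay" is a self-loop, and the outcome $(i,e)$ is the port $(i,e)$ of the guessing gadget.
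- *Bit 1.* A reading tree reads $y\in\{\pm1\}^k$. Its leaf draws $j\in[k]$ uniformly and enters a reading tree of depth $k$ labelled $(j,-y_j)$. In the tree labelled $(j,e)$, the leaf $\beta$ is the port $((\beta,j),e)$.

This uses at most $2m+8n+5\cdot2^k+2k+23\le2m+10n\le|S|$ states. The remaining states are unreachable and absorbing. Every row has support size at most $2n+1\le b$. The MDPs in this family differ only in the vectors $\theta^r$.

**Returns.** Write $U(\Pi,\tau)=3V(\Pi,\tau)/H$. On a task that is not well formed, the verifier wins within $L$ steps, so $U\ge2\gamma^L>1$. On a well-formed task only the main branch earns reward.

On a play task, the current subtask is $0$ throughout the agent's tree and at the source. Let $\mu_r$ be the probability that $\pi_0$ reaches the source of $r$, multiplied by the probability that it plays the action of $r$ there. Note that $\mu$ and $x$ are determined by $\Pi$ and do not depend on $\theta$.

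All actions leave a source with the same probability $q$. The exit row therefore has law $\mu$ and is independent of the geometric waiting time $G\ge1$. Also

$$\mathbb E\gamma^G=\frac{q\gamma}{1-\gamma+q\gamma}=\frac17.$$

The run is absorbed at time $d+7+G$. With $w=\gamma^{d+7}/7\in[1/8,1/7]$, Lemma A.3 gives

$$U=\frac w2\Big(1+\sum_r\mu_r\frac{\langle x,\theta^r\rangle}n\Big)\in[0.056,\,0.079].\tag{1}$$

On an audit task, the same lemma gives

$$U=\frac{\gamma^{2k+8}}2\Big(1-\frac{\langle x_\beta,y\rangle}k\Big).\tag{2}$$

**Near-optimal libraries.** Fix a source row $r'$ and a word $z\in\mathcal K$. Consider a deterministic library that selects $r'$ and has $x=z$. By (2) and Lemma A.4(1), every audit task gives it $U\ge0.09$. Its worst task is therefore a play task, and

$$\frac{3J^*}H\ge\frac w2\Big(1+\frac{\langle z,\theta^{r'}\rangle}n\Big)\ge0.056.\tag{3}$$

Now let $\Pi$ be any $\varepsilon$-optimal library, deterministic or stochastic. By (3), every task gives it $U\ge0.056-0.0003>0.05$. By (2),

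$$\langle x_\beta,y\rangle<0.9k\qquad\text{for all }\beta\text{ and all }y\in\mathcal C'.\tag{4}$$

Comparing (1) with (3), and using $6\varepsilon/(wH)\le0.048\alpha$, we get

$$\sum_r\mu_r\frac{\langle x,\theta^r\rangle}n\ge\frac{\langle z,\theta^{r'}\rangle}n-0.048\alpha\qquad\text{for all }r'\text{ and all }z\in\mathcal K.\tag{5}$$

Fix an $(\varepsilon,\delta)$-correct learner with finite cost $K$. Let $N_r$ be the number of samples it takes from row $r$.

**The term in $b$.** Put $\theta^r=\alpha z^r$ for independent random words $z^r$. Under $\mathbb P_0$, every $z^r$ is uniform on $\mathcal K'$. Under $\mathbb P_I$, the word $z^I$ is instead uniform on $\mathcal K$.

Under $\mathbb P_I$, suppose the output is $\varepsilon$-optimal. By (4), $\langle x,\theta^r\rangle/n\le0.9\alpha$ for each $r\ne I$. Applying (5) with $r'=I$ and $z=z^I$ gives $0.9+0.1\mu_I\ge0.952$. Hence $\mu_I>1/2$.

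Let $\bar N=2^{-40}nH/\alpha^2$, and consider the event

$$E_I=\{N_I>\bar N\}\cup\{\mu_I>1/2\}.$$

We have just shown that $\mathbb P_I(E_I)\ge1-\delta\ge0.9$. The event is determined by the learner's randomness, the sample sequences of the other rows, and the first $\lfloor\bar N\rfloor$ samples of row $I$. These three are independent, and only the last has different laws under $\mathbb P_I$ and $\mathbb P_0$. By Lemma A.5 and Markov's inequality,

$$0.9\le\mathbb P_0(\mu_I>1/2)+\frac{\mathbb E_0N_I}{\bar N}+2^{-k/2}.$$

At most one row has $\mu_I>1/2$, and $\sum_I\mathbb E_0N_I\le K$. Averaging over $I$ gives

$$0.9\le\frac1M+\frac K{M\bar N}+2^{-k/2}.$$

Both $1/M$ and $2^{-k/2}$ are below $0.2$. Therefore

$$K\ge\frac{M\bar N}2=\Omega\big(|S||A|\,b\,H^3/\varepsilon^2\big).\tag{6}$$

**The term in $\delta$.** In a base MDP, let $\theta^1=(\alpha/2)\mathbf 1$ and let all other $\theta^r$ be zero. For $I\ne1$, the alternative $I$ also sets $\theta^I=\alpha\mathbf 1$. Apply (5) with $z=\mathbf 1\in\mathcal K$ to an $\varepsilon$-optimal library.

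- In the base MDP, $\mu_1/2\ge0.452$, so $\mu_1>1/2$.
- In alternative $I$, $1-\mu_1/2\ge\mu_I+\mu_1/2\ge0.952$, so $\mu_1<1/2$.

The event $\{\mu_1>1/2\}$ thus has probability at least $1-\delta$ in the base MDP and at most $\delta$ in the alternative. The two MDPs differ only in row $I$, where

$$\mathrm{KL}(p_0\|p_{\alpha\mathbf 1})=-\tfrac q2\ln(1-\alpha^2)\le\alpha^2/H.$$

We use Lemma 1 of Kaufmann et al. (2016). For an adaptive sampler that stops almost surely, and any event determined when it stops, it states that $\sum_r\mathbb E[N_r]\,\mathrm{KL}_r$ is at least the binary relative entropy between the event's probabilities in the two models. Here $\mathrm{KL}_r$ is the relative entropy between the two versions of row $r$. Hence

$$\mathbb E_{\rm base}[N_I]\,\frac{\alpha^2}H\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac12\ln\frac1\delta,$$

where the last step uses $\delta\le0.1$. Summing over $I\ne1$ gives

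$$K\ge\frac{(M-1)H\ln(1/\delta)}{2\alpha^2}=\Omega\big(|S||A|\ln(1/\delta)H^3/\varepsilon^2\big).\tag{7}$$

Averaging (6) and (7) proves the theorem. ∎

### A.6 Proof of Theorem 5.3

Take a 3-CNF formula, and repeat clauses until there are $2^d$ of them. Set $H=10(d+7)$, so that $\gamma^{d+7}\ge0.9$. Keep the initial skip and the random branching of Section A.5. Use a guessing gadget with one index per variable.

The verifier skips $d$ bits and goes to win unless the next three bits are $001$. The main branch reads a clause index with a reading tree of depth $d$. It then picks one of the clause's three literals uniformly. It enters port $(i,+)$ for a positive occurrence of variable $i$, and $(i,-)$ for a negative one.

A deterministic library defines an assignment $x$. A task on which the verifier wins gives return at least $0.6H$. On any other task, Lemma A.3 shows that the return is $\gamma^{d+7}H/3$ times the fraction of literals in the named clause that $x$ satisfies.

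A satisfying assignment therefore has $J\ge H/10$, and every other assignment has $J=0$. The MDP has size polynomial in the formula, and $H=O(\ln|S|)$. ∎
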